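# Truthful Prices without Rebates for Adversarial Bandit Problems with Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial bandit problem with multiple plays of Uchiya, Nakamura and Kudo [22], $k$ of $K$ actions are selected at each of $T$ steps, as when $k$ ads are placed on a page. We study the version in which each advertiser's value per click is private and is bid once, before the first step. The known route to truthful mechanisms with regret of order $\sqrt T$ occasionally pays the advertisers large rebates. Babaioff, Kleinberg and Slivkins [7] asked what can be achieved when rebates are forbidden. We give a mechanism, **PPC.M**, that announces a price before each display, and this price always lies between zero and the bid. For every click table fixed in advance, the mechanism is exactly truthful in expectation over its own randomness, and its expected regret is $O(\sqrt{kKT}\log^{5/2}(KT))$. For $k\le K/2$ and large $T$, this is optimal up to the logarithmic factor, even among algorithms that know the values. When only a given family of $k$-sets may be displayed, the same guarantees hold with regret $O(k^2\sqrt{KT}\log^{5/2}(KT))$.

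**Keywords:** adversarial bandit problem, multiple plays, pay-per-click auction, truthful mechanism

## 1 Introduction

Placing several ads on one page is the application that motivates bandit problems with multiple plays. Uchiya et al. [22] extended **Exp3** [5] to this setting. Their algorithm **Exp3.M** has regret $O(\sqrt{kKT\log(K/k)})$ with no stochastic assumption on the rewards. In ad placement, however, the reward is a click multiplied by its value, and only the advertiser knows that value. The player must ask for bids and charge prices under which honest bidding is optimal.

Such prices are hard to compute under bandit feedback. A truthful payment depends on what the advertiser would have received with every lower bid. With a lower bid, the algorithm would have displayed other ads, and their clicks were never observed. This obstacle leads to $\Omega(T^{2/3})$ lower bounds for deterministic mechanisms [8, 9].

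Babaioff, Kleinberg and Slivkins [7] avoided the obstacle by randomization. With small probability, their mechanism really runs with a lower bid and then pays the advertiser a rebate inversely proportional to that probability. For regret of order $\sqrt T$, the rebate on one click is of order $\sqrt T$ times the bid. They left open what welfare loss is achievable without rebates [7, Sec. 9].

In this paper, we answer this question for adversarial clicks and multiple plays. We assume that $T$ is known, that the clicks are fixed in advance, and that the bids lie in $[0,1]$ and are submitted once. Our mechanism **PPC.M** has the following properties.

- Each displayed ad is given a price between zero and its bid. The price is announced before the click is seen and is charged per click. There are no other payments.
- For every click table and all bids of the others, honest bidding exactly maximizes an advertiser's expected utility. This holds for each step separately.
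- The expected regret is $O(\sqrt{kKT}\log^{5/2}(KT))$.

The selection takes $O(K+k\log k)$ time per step and $O(K)$ space. The prices take expected time polynomial in $K$ and $T$. We also extend the construction to an arbitrary family of $k$-sets, with an additional factor $k^{3/2}$ in the regret.

The construction has two parts. The first is a bandit algorithm whose state depends on a bid in a Lipschitz manner. The second is a random exploration level $m$, drawn once with probability about $2^{-m}$. Level $m$ costs about $2^m$ times the optimal regret, and it reveals enough to approximate the payment with relative error $2^{-m}$. Each level then charges one "digit" of the payment. Every digit fits within the allowed range of prices, and the digits add up in expectation to the truthful payment, apart from a tiny error that we remove exactly.

## 2 Problem Setting

Let $1\le k<K$ and $T\ge2$. We write $[K]=\{1,\dots,K\}$, and $\mathbf C([K],k)$ for the family of its $k$-element subsets. Before the game, an adversary fixes a *click table* $c_i(t)\in[0,1]$ for $i\in[K]$ and $t\in[T]$. Advertiser $i$ has a private value $v_i\in[0,1]$ and submits a bid $b_i\in[0,1]$.

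At step $t$, a *mechanism* selects $S(t)\in\mathbf C([K],k)$ and announces a price $\pi_i(t)$ for each $i\in S(t)$. It then observes $c_i(t)$ for $i\in S(t)$ only, and each selected advertiser pays $\pi_i(t)c_i(t)$.

The reward of action $i$ is $x_i(t)=b_ic_i(t)$, and its loss is $\ell_i(t)=1-x_i(t)$. As in [22], the *regret* of a mechanism $A$ is $G_{\text{max-}k}-E[G_A]$, where

$$G_A=\sum_{t=1}^T\sum_{i\in S(t)}x_i(t),\qquad G_{\text{max-}k}=\max_{S\in\mathbf C([K],k)}\sum_{t=1}^T\sum_{i\in S}x_i(t).$$

Under honest bids, this is the loss in social welfare.

A mechanism is *rebate-free* if $0\le\pi_i(t)\le b_i$ always holds. Thus it never pays an advertiser, and an honest advertiser never loses money on a click. It is *stepwise truthful* if, for every click table, every $i$, $t$ and $v_i$, and all bids of the others, the quantity

$$E\big[\mathbf 1[i\in S(t)]\,(v_i-\pi_i(t))\big]$$

is maximized at $b_i=v_i$. The expectation is over the randomness of the mechanism only. Multiplying by $c_i(t)$ and summing over $t$ gives ex-post truthfulness in the sense of [7]. The same argument covers an advertiser who discounts the steps by arbitrary fixed nonnegative weights.

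We write $\|\boldsymbol w\|=\max_j|w_j|$, $\boldsymbol e_i$ for the $i$th unit vector, $x_+=\max\{x,0\}$ and $H_n=\sum_{r=1}^n1/r$. For a random variable $X$, we write $\|X\|_q=(E|X|^q)^{1/q}$. We use the conventions $0\cdot\infty=0$ and $x/\infty=0$.

## 3 Previous Works

Without incentives, regret $O(\sqrt{kKT})$ is achievable [4]. This order is optimal for $k\le K/2$ and large $T$ [15, 25]. The lower bound also applies to mechanisms, by taking all bids equal to one.

By Myerson [17] and Archer and Tardos [3], truthfulness requires an allocation that is monotone in the bid, and the payment is determined by an integral of the allocation over lower bids. Babaioff, Sharma and Slivkins [8] and Devanur and Kakade [9] proved $\Omega(T^{2/3})$ bounds for deterministic mechanisms with two advertisers, for welfare and revenue respectively. For i.i.d. clicks, this order is attained up to logarithms by separating exploration from exploitation. That approach has been extended to several slots [12]. For adversarial clicks and $k=1$, a randomized truthful mechanism with regret $O((K\log K)^{1/3}T^{2/3})$ appears in [8].

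The transformation of [7] makes any monotone rule truthful, at the cost of rebates. It gives regret of order $\sqrt T$, up to logarithms, for i.i.d. clicks. Wilkens and Sivan [23] showed that its trade-off between rebates and welfare is optimal among transformations that must work for all monotone rules. Slivkins [21] posed the problem of finding monotone rules with optimal adversarial regret. A recent preprint [26] addresses that problem for a single play and obtains its payments by building on [7]. We therefore claim no priority for monotonicity when $k=1$. Our contributions are the rebate-free prices and their combination with near-optimal adversarial regret for multiple plays.

We use several known ideas. Our selection rule follows a perturbed leader [14], and its regret analysis uses the potential method of [1]. Heavy-tailed perturbations have been used for multiple plays in [24]. Sampling the payment integral is due to [2]. Removing bias with a random accuracy level is a standard Monte Carlo technique [20]. Our way of keeping the estimate bounded is related to redundant digit expansions [6] and to the nested bounds of [16]. Mixing in a mechanism with strict incentives to absorb small errors appears in [18], and Bernoulli factories were used for exact incentives in [10].

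## 4 Selection with a Random Exploration Level

Let $\kappa\in(0,1)$ be the absolute constant fixed in Sec. 5, and set

$$H=H_k,\quad p=\frac{k}{2KH},\quad q=8\ln(KT),\quad \eta=\kappa\sqrt{\frac p{qT}},\quad\gamma=\sqrt{\frac q{pT}}. \tag{1}$$

If $\gamma>1$, then $kT\le\sqrt{2qH\,kKT}$, and displaying a fixed set at price zero meets all our claims. We assume $\gamma\le1$ from now on. Note that

$$\frac{q\eta^2T}{p}=\kappa^2,\qquad\frac{q\eta}{p\gamma}=\kappa,\qquad\eta T\le\frac1\gamma,\qquad pT\ge q. \tag{2}$$

Let $\mu=1/T$ and $M=\lceil\log_2T\rceil$. The *levels* $m=0,\dots,M$ have multipliers $\lambda_m$ and probabilities $\alpha_m$ given by

$$\lambda_m=2^m,\quad\alpha_m=2^{-m-1}\quad(m<M),\qquad\lambda_M=\infty,\quad\alpha_M=2^{-M}.$$

At each step we draw the following variables afresh. We omit the argument $t$ when it is clear.

- A fair bit $\varepsilon$ and a uniformly random $Q\in\mathbf C([K],k)$.
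- A number $U\in(0,1]$ with density $u\mapsto k/(H\lceil ku\rceil)$.
- A uniformly random subset $R\subseteq Q$ of size $\lceil kU\rceil$.
- A vector $\boldsymbol z$ of $K$ independent exponential variables with mean one.

These draws are independent, except for the stated dependence of $R$ on $Q$ and $U$. Put $\chi_j=\varepsilon\mathbf 1[j\in Q]$, so that $E\chi_j=pH$. Step $t$ is *balanced* if $\sum_{s<t}\chi_j(s)\le2pHT$ for all $j$. This event does not depend on the bids or the clicks.

For $\boldsymbol w\in\mathbb R^K$ and $B\in[0,\infty]$, let $\mathrm{Top}(\boldsymbol w,B)$ be the set $S\in\mathbf C([K],k)$ that maximizes

$$\sum_{j\in S}w_j-B\,|R\setminus S|. \tag{3}$$

It consists of the $k$ best actions after the *bonus* $B$ is added to every member of $R$. In our uses, ties have probability zero, and we ignore them. The bonus at level $m$ is $B_m=\lambda_m/U$ if $U>\gamma$, and $B_m=\infty$ otherwise. All members of $R$ receive the same bonus, so raising the level never makes one of them displace another.

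Let $w_{(1)}\ge\dots\ge w_{(K)}$ be the sorted coordinates of $\boldsymbol w$. For $\lambda\in[1,\infty]$, define

$$a_j^\lambda(\boldsymbol w)=\min\left\{\frac1\gamma,\ \min_{1\le r\le k}\max\left\{\frac kr,\ \frac{w_{(k-r+1)}-w_j}{\lambda}\right\}\right\},$$

and write $a_j=a_j^1$. These numbers lie in $[1,1/\gamma]$, and $a_j^\infty=1$. For $a\in[1,1/\gamma]$, we use the importance weight

$$\xi_j(a)=\frac{2a}{p}\,(1-aU)_+\;\varepsilon\,\mathbf 1[j\in R].$$

Unlike the usual importance weight, it is continuous in the parameter $a$ that controls how often $j$ is sampled.

The mechanism is shown in Fig. 1. With probability $\mu$ it runs in an *audit mode*, whose purpose is explained in Sec. 6. That mode uses **DepRound** [11, 22], which draws a $k$-set with prescribed marginals in $O(K)$ time. The marginals are $f_j=(k+b_j-\bar b)/K$, where $\bar b$ is the mean bid. They lie in $[0,1]$ and sum to $k$.

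```
PPC.M (Pay-Per-Click mechanism with Multiple plays)
Initialization:
  Set y(1) = (b_1,...,b_K). Draw V uniformly from [0,1].
  With probability μ, enter audit mode.
  Otherwise draw a level m with probability α_m.
For each t = 1,2,...,T
  1. Draw ε, Q, U, R, z.
  2. If step t is not balanced, display a fixed set at price 0
     and skip Steps 3-5.
  3. At level m:     S(t) = Top(y(t)+z, ε B_m).
     In audit mode:  S(t) = Q                          if ε = 1,
                     S(t) = DepRound(k,(f_1,...,f_K))  if ε = 0.
  4. Announce the prices (13), (14). Observe c_j(t) for j in S(t).
  5. Unless in audit mode, update y by (4).
```

**Fig. 1.** Pseudocode of mechanism **PPC.M**.

The update is

$$y_j(t+1)=y_j(t)-\eta\,\ell_j(t)\,\xi_j\big(a_j(\boldsymbol y(t)+\boldsymbol z)\big). \tag{4}$$

It does not involve the level. In the analysis, we regard $\boldsymbol y(t)$ as defined by (4) for all $t$ and in all modes.

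**Lemma 1.** *Let $a,a'\in[1,1/\gamma]$. Then $0\le\xi_j(a)\le2/(p\gamma)$ and $|\xi_j(a)-\xi_j(a')|\le2|a-a'|/p$. Given $\varepsilon$ and $Q$,*

$$E\xi_j(a)=\frac{\chi_j}{pH},\qquad E\xi_j(a)^2=\frac{4a\chi_j}{3p^2H},\qquad E(\xi_j(a)-\xi_j(a'))^2\le\frac{4\chi_j}{p^2H}(a-a')^2.$$

*Proof.* For $j\in Q$, we have $\Pr[j\in R\mid U]=\lceil kU\rceil/k$. Hence $\Pr[j\in R,\,U\in du]=du/H$. The function $2a(1-au)_+$ has integral $1$ over $u\in[0,1]$, and its square has integral $4a/3$. It is 2-Lipschitz in $a$, because its derivative is $2(1-2au)$ when $au<1$. The claims follow. □

**Lemma 2.** *The following statements hold.*

*(a) $a_j^\lambda(\boldsymbol w)$ is nonincreasing in $\lambda$, and $a_j^\lambda(\boldsymbol w)\le a_j(\boldsymbol w')+2\|\boldsymbol w-\boldsymbol w'\|/\lambda$.*

*(b) If $j\in R$ and $U<1/a_j^{\lambda_m}(\boldsymbol w)$, then $j\in\mathrm{Top}(\boldsymbol w,B_m)$.*

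*(c) $\sum_{j\in\mathrm{Top}(\boldsymbol w,B)}a_j(\boldsymbol w)\le kH+k+|R|\min\{B,1/\gamma\}$.*

*(d) The indicator of $j\in\mathrm{Top}(\boldsymbol y+\boldsymbol z,B)$ is a monotone function of $B$. For fixed $B$, $R$ and $(z_l)_{l\ne j}$, it has the form $\mathbf 1[z_j>\tau(\boldsymbol y)]$. Either $\tau$ is identically $+\infty$ or identically $-\infty$, or*

$$\tau(\boldsymbol y+d\boldsymbol e_j+\boldsymbol N)\le\tau(\boldsymbol y)-d+2\|\boldsymbol N\|\qquad(d\in\mathbb R,\ \boldsymbol N\in\mathbb R^K).$$

*Proof.* (a) For every real $x$, the quantity $\max\{k/r,x/\lambda\}$ is nonincreasing in $\lambda$. Replacing $\boldsymbol w$ by $\boldsymbol w'$ changes $w_{(k-r+1)}-w_j$ by at most $2\|\boldsymbol w-\boldsymbol w'\|$.

(b) This is clear if $B_m=\infty$. Otherwise $a_j^{\lambda_m}(\boldsymbol w)<1/U<1/\gamma$. So some $r$ satisfies $kU<r$ and $w_{(k-r+1)}<w_j+B_m$. The first inequality gives $|R|\le r$. After the bonus is added, $j$ is therefore beaten by at most $r-1$ members of $R$ and at most $k-r$ other actions.

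(c) For the action of rank $k-r+1$ in $\boldsymbol w$, we have $a_j\le k/r$. So the members of $\mathrm{Top}(\boldsymbol w,0)$ contribute at most $kH$. Suppose that the bonus brings in $r\ge1$ new actions. They belong to $R$, and the best of the $r$ displaced actions has score at least $w_{(k-r+1)}$. Each new action thus satisfies $w_{(k-r+1)}-w_j\le B$, which gives $a_j\le k/r+\min\{B,1/\gamma\}$.

(d) The indicator is nondecreasing in $B$ for $j\in R$, and nonincreasing for $j\notin R$. An infinite bonus may force $j$ in or out for every $\boldsymbol y$. In all other cases, $\tau(\boldsymbol y)+y_j$ is a constant plus an order statistic of the competing scores, and this is 1-Lipschitz in those scores. □

By (a) and (b), $\xi_j$ in (4) is nonzero only if $j\in S(t)$. So the update can be carried out at every level.

**Theorem 1.** *For all bids and every click table fixed in advance,*

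$$G_{\text{max-}k}-E[G_{\mathbf{PPC.M}}]\le\frac k\eta\left(14H_K+\frac{M\ln(1/\gamma)}{2H}\right)+3k=O\big(\sqrt{kKT}\log^{5/2}(KT)\big).$$

*Proof.* Fix a level $m<M$, and first ignore Step 2. Put

$$\Psi_m=7kH_K+\frac{k\lambda_m}{2H}\ln\frac1\gamma .$$

The density of $U$ multiplied by $|R|$ equals $k/H$. Hence

$$E\big[\varepsilon|R|\min\{B_m,1/\gamma\}\big]\le\frac k{2H}\left(1+\lambda_m\ln\frac1\gamma\right). \tag{5}$$

Let $\Phi(\boldsymbol y)$ be the expected maximum of (3) with $\boldsymbol w=\boldsymbol y+\boldsymbol z$ and $B=\varepsilon B_m$. This function is finite, convex and nondecreasing. Its $j$th partial derivative is the probability $\varphi_j(\boldsymbol y)$ of selecting $j$.

For $\boldsymbol\delta\ge0$ and $s\in[0,1]$,

$$\varphi_j(\boldsymbol y-s\boldsymbol\delta)\ge\varphi_j(\boldsymbol y-s\delta_j\boldsymbol e_j)\ge e^{-s\delta_j}\varphi_j(\boldsymbol y)\ge(1-s\delta_j)\varphi_j(\boldsymbol y). \tag{6}$$

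The first inequality holds because lowering other scores cannot remove $j$. The second follows from Lemma 2(d) and the exponential law of $z_j$. Integrating over $s$, we obtain

$$\Phi(\boldsymbol y-\boldsymbol\delta)\le\Phi(\boldsymbol y)-\sum_j\varphi_j(\boldsymbol y)\delta_j+\frac12\sum_j\varphi_j(\boldsymbol y)\delta_j^2. \tag{7}$$

We apply this with $\boldsymbol\delta=\boldsymbol y(t)-\boldsymbol y(t+1)$. Given $\boldsymbol y(t)=\boldsymbol y$, Lemma 1 yields

$$E\delta_j=\eta\ell_j(t),\qquad E\delta_j^2\le\frac{4\eta^2}{3p}E\,a_j(\boldsymbol y+\boldsymbol z).$$

Since $E\|\boldsymbol z\|=H_K$ and $\sum_j\varphi_j=k$, two applications of Lemma 2(a) give

$$\begin{aligned}\sum_j\varphi_j(\boldsymbol y)E\,a_j(\boldsymbol y+\boldsymbol z)&\le\sum_j\varphi_j(\boldsymbol y)a_j(\boldsymbol y)+2kH_K\\&\le E\sum_{j\in\mathrm{Top}(\boldsymbol y+\boldsymbol z,\varepsilon B_m)}a_j(\boldsymbol y+\boldsymbol z)+4kH_K\le\Psi_m.\end{aligned} \tag{8}$$

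The last inequality uses Lemma 2(c) and (5).

Let $L_j=\sum_t\ell_j(t)$, let $S^*$ be a best fixed set, and let $L^*=\sum_{j\in S^*}L_j$. We have $\Phi(\boldsymbol y(1))\le k+kH_K$. On the other hand,

$$E\Phi(\boldsymbol y(T+1))\ge\Phi(-\eta\boldsymbol L)\ge-\eta L^*-E\big[\varepsilon|R|\min\{B_m,\eta T\}\big]. \tag{9}$$

The first inequality uses Jensen's inequality and monotonicity. For the second, evaluate (3) at $S^*$, and also at a set that contains $R$ and has all its other members in $S^*$. By (2), (5) and (9),

$$\Phi(\boldsymbol y(1))-E\Phi(\boldsymbol y(T+1))\le\eta L^*+\Psi_m.$$

Summing (7) over $t$ now gives

$$E\sum_t\sum_{j\in S(t)}\ell_j(t)-L^*\le\frac{\Psi_m}\eta\left(1+\frac{2\eta^2T}{3p}\right)\le\frac{2\Psi_m}\eta .$$

The left side is the regret at level $m$. Averaging over $m<M$ and using $\sum_{m<M}\alpha_m\lambda_m=M/2$ gives the first term of the bound.

Level $M$ and audit mode each have probability at most $1/T$. By the Chernoff bound and (2), some step is unbalanced with probability at most $Ke^{-pHT/3}\le Ke^{-q/3}\le1/T$. These three events add at most $3k$. Finally, $k/\eta=\kappa^{-1}\sqrt{2qH\,kKT}$ and $1/\gamma\le T$, which gives the stated order. □

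## 5 Runs with a Different Bid

In this section and the next, fix the click table, the bids, an advertiser $i$ and a step $t$. Write $b=b_i$. We also fix values of $(\varepsilon(s),Q(s))_{s<t}$ for which step $t$ is balanced. **All expectations are conditional on these values.**

For $u\in[0,1]$, let $\boldsymbol y^u$ be the sequence obtained from the same random draws when $b_i$ is replaced by $u$, both in the initial state and in the losses. Thus $\boldsymbol y^b=\boldsymbol y$.

The mechanism usually cannot compute $\boldsymbol y^u$, because that sequence uses unobserved clicks. We therefore define a *shadow run* $\boldsymbol y^{u,m}$. It has the same initial state and losses as $\boldsymbol y^u$, but the argument of $\xi_j$ at step $s$ is

$$\max\Big\{a_j\big(\boldsymbol y^{u,m}(s)+\boldsymbol z(s)\big),\ a_j^{\lambda_m}\big(\boldsymbol y(s)+\boldsymbol z(s)\big)\Big\}. \tag{10}$$

By Lemma 2(a) and (b), a mechanism at level $m$ or higher observes every click needed for $\boldsymbol y^{u,m}(t)$. Also, $\boldsymbol y^{u,M}=\boldsymbol y^u$.

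We use the following form of the Burkholder–Rosenthal inequality [19, Theorem 4.1]. There is an absolute constant $c_*\ge1$ such that, for real martingale differences $X_s$ and $q\ge2$,

$$\Big\|\max_n\Big|\sum_{s\le n}X_s\Big|\Big\|_q\le c_*\left(\sqrt q\,\Big\|\Big(\sum_sE[X_s^2\mid\mathcal F_{s-1}]\Big)^{1/2}\Big\|_q+q\,\Big\|\max_s|X_s|\Big\|_q\right). \tag{11}$$

We fix $\kappa=(1500\,e\,c_*)^{-2}$. For $s\le t$, define

$$g(s)=1+\frac\eta{pH}\sum_{r<s}\chi_i(r)c_i(r),\qquad g=g(t).$$

These numbers are constants under our conditioning, and $1\le g(s)\le g\le1+2\eta T\le3T$. The next lemma shows that changing the bid moves the advertiser's own score at rate $g$ and has a much smaller effect otherwise.

**Lemma 3.** *Let $u,u'\in[0,1]$, $h=|u-u'|$ and $0\le m\le M$. Define $\boldsymbol N(s)$ by*

$$\boldsymbol y^{u,m}(s)-\boldsymbol y^{u'}(s)=(u-u')g(s)\boldsymbol e_i+\boldsymbol N(s).$$

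*Then*

$$\nu:=\Big\|\max_{s\le t}\|\boldsymbol N(s)\|\Big\|_q\le\frac g{50}\left(h+\frac{|b-u'|}{\lambda_m}\right).$$

*Proof.* For a step $s<t$ and an action $j$, let $\tilde a$ be the number (10), and let $a'=a_j(\boldsymbol y^{u'}(s)+\boldsymbol z(s))$. Lemma 2(a) gives $|\tilde a-a'|\le W(s)$, where

$$W(s)=2\|\boldsymbol y^{u,m}(s)-\boldsymbol y^{u'}(s)\|+\frac2{\lambda_m}\|\boldsymbol y(s)-\boldsymbol y^{u'}(s)\|.$$

Put $W=\max_{s\le t}W(s)$, and let $\ell^u$ denote the losses under bid $u$. We have $\boldsymbol N(1)=0$ and $N_j(s+1)-N_j(s)=X_s+\mathbf 1[j=i]X_s'$, where

$$X_s=-\eta\,\ell_j^u(s)\big(\xi_j(\tilde a)-\xi_j(a')\big),\qquad X'_s=\eta(u-u')c_i(s)\left(\xi_i(a')-\frac{\chi_i(s)}{pH}\right).$$

The numbers $\tilde a$ and $a'$ do not depend on $U(s)$ or $R(s)$. By Lemma 1, the mean of $\xi_j(a)$ does not depend on $a$. So both sequences are martingale differences with respect to the history of the draws.

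For $X_s$, Lemma 1 and balance bound the sum of the conditional variances by $8\eta^2TW^2/p$. Also, $|X_s|\le2\eta W/p$. By (2), the right side of (11) is at most

$$c_*(\sqrt8\,\kappa+2\kappa\gamma)\|W\|_q\le5c_*\kappa\|W\|_q.$$

For $X_s'$, we use $\xi_i^2\le2\xi_i/(p\gamma)$. The conditional variances sum to at most $2\eta h^2g/(p\gamma)=2\kappa h^2g/q$, and $|X'_s|\le2\kappa h/q$. The right side of (11) is then at most $4c_*\sqrt\kappa\,hg$.

Taking the maximum over $K$ coordinates costs a factor $K^{1/q}\le e$. By the choice of $\kappa$,

$$\nu\le\frac{\|W\|_q+hg}{300}. \tag{12}$$

All the variables here are bounded, so $\nu$ is finite.

If $m=M$, then $\|W\|_q\le2hg+2\nu$, and (12) gives $\nu\le3hg/298$. This proves the lemma for $m=M$. Applied to the pair $b,u'$, that case yields

$$\Big\|\max_{s\le t}\|\boldsymbol y(s)-\boldsymbol y^{u'}(s)\|\Big\|_q\le2|b-u'|g.$$

For general $m$, we thus have $\|W\|_q\le2hg+2\nu+4|b-u'|g/\lambda_m$. Substitution in (12) gives $298\nu\le g(3h+4|b-u'|/\lambda_m)$, which implies the claim. □

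Using the draws $U,R,\boldsymbol z$ of step $t$, define

$$J_m(\boldsymbol w)=\tfrac12\mathbf 1[i\in\mathrm{Top}(\boldsymbol w+\boldsymbol z,0)]+\tfrac12\mathbf 1[i\in\mathrm{Top}(\boldsymbol w+\boldsymbol z,B_m)],\qquad J=\sum_{m=0}^M\alpha_mJ_m.$$

Thus $J_m(\boldsymbol y(t))$ is the probability that $i$ is selected at level $m$, given all draws except $\varepsilon(t)$.

**Lemma 4.** *Let $\rho=3Te^{-q}$. Suppose that $h=|u-u'|>0$ and $h\ge|b-u'|/(8\lambda_m)$. Of the two vectors $\boldsymbol y^{u,m}(t)$ and $\boldsymbol y^{u'}(t)$, let $\boldsymbol y^-$ be the one with the lower bid and $\boldsymbol y^+$ the other. Then*

$$E\big(J(\boldsymbol y^-)-J(\boldsymbol y^+)\big)_+\le\rho h.$$

*Proof.* We have $\boldsymbol y^+=\boldsymbol y^-+hg\boldsymbol e_i\pm\boldsymbol N(t)$, and Lemma 3 gives $\nu\le9hg/50$. The function $J$ is a convex combination of indicators of the form in Lemma 2(d). The variable $z_i(t)$ has density at most one and is independent of $\boldsymbol y^\pm$. Therefore the left side is at most

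$$E\big(2\|\boldsymbol N(t)\|-hg\big)_+\le hg\,E\left(\frac{2\|\boldsymbol N(t)\|}{hg}\right)^q\le hg\,(0.36)^q\le\rho h.\qquad\square$$

## 6 Prices without Rebates

Call $b-\pi_i(t)$ the *discount* when $i$ is selected, and let the discount be zero otherwise. Truthfulness requires its expectation to equal the integral of the selection probability over bids in $[0,b]$. If $b=0$, we set the price to zero. Assume now that $b>0$.

Let $n=2^{M+3}$ and $u_r=b(r-V)/n$ for $r=1,\dots,n$, where $V$ is the uniform variable in Fig. 1. Put $\bar J_m=J_m(\boldsymbol y(t))$ and $\bar J=J(\boldsymbol y(t))$. Define

$$\theta=\frac1n\sum_{r=1}^nJ(\boldsymbol y^{u_r}(t)),\qquad\theta_m=\frac1n\sum_{r=1}^n\min\big\{\bar J,\ J(\boldsymbol y^{u_r,m}(t))\big\}.$$

The levels together owe the advertiser a discount of $b\theta$. Level $m$ knows only the approximations $\theta_0,\dots,\theta_m$, and it can contribute at most $b\alpha_m\bar J_m$ without making the price negative.

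Let $C_m=\sum_{l\ge m}\alpha_l\bar J_l$ be the capacity of the levels from $m$ on, so that $C_0=\bar J$ and $C_{M+1}=0$. For $m=0,\dots,M$, define $d_m$ to be the point of $[0,\alpha_m\bar J_m]$ nearest to

$$d_m^*=\theta_m-\sum_{l<m}d_l-\frac{C_{m+1}}2 .$$

Each level thus tries to leave an amount that fills half of the remaining capacity. The higher levels can then correct an error in either direction.

**At level $m$**, the price is

$$\pi_i(t)=b\left(1-\frac{d_m}{\alpha_m\bar J_m}\right). \tag{13}$$

If $i$ is selected, then $\bar J_m>0$, so this price is well defined and lies in $[0,b]$. It uses only clicks observed before step $t$. Let

$$Y=\theta-\sum_{m=0}^Md_m\in[-1,1]$$

be the error that remains.

**Lemma 5.** $E|Y|\le(2M+1)\rho b$.

*Proof.* We first bound the capacities from below. Let $m<M$. By the monotonicity in Lemma 2(d), $\bar J_l\le2\bar J_{l'}$ whenever $l\le l'$. Since $\sum_{l>m}\alpha_l=2^{-m-1}$, we get $\max_{l\le m}\bar J_l\le2^{m+2}C_{m+1}$. Hence

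$$\bar J\le(1-2^{-m-1})2^{m+2}C_{m+1}+C_{m+1}\le2^{m+2}C_{m+1}.$$

Next we compare $\theta_m$ with $\theta_M$. Let $s=2^{M-m}$. Then $u_{r+s}-u_r=b/(8\lambda_m)$ and $s\bar J/n\le C_{m+1}/2$. Shifting one of the two sums by $s$ terms gives

$$\theta_m-\theta_M\le\frac{C_{m+1}}2+\frac1n\sum_{r\le n-s}\big(J(\boldsymbol y^{u_r,m}(t))-J(\boldsymbol y^{u_{r+s}}(t))\big)_+,$$

$$\theta_M-\theta_m\le\frac{C_{m+1}}2+\frac1n\sum_{r\le n-s}\big(J(\boldsymbol y^{u_r}(t))-J(\boldsymbol y^{u_{r+s},m}(t))\big)_+.$$

Given $V$, Lemma 4 applies to every summand. So $\zeta_m=(|\theta_m-\theta_M|-C_{m+1}/2)_+$ satisfies $E\zeta_m\le2\rho b$ for $m<M$, and $\zeta_M=0$.

Let $D_m=\theta_M-\sum_{l<m}d_l$, and let $\omega_m$ be the distance from $D_m$ to $[0,C_m]$. Then $\omega_0=0$. We have $\min\{d_m^*,\alpha_m\bar J_m\}\le d_m\le\max\{d_m^*,0\}$ and $D_m-d_m^*=C_{m+1}/2+\theta_M-\theta_m$. It follows that

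$$D_{m+1}\le\max\{D_m-d_m^*,\ D_m-\alpha_m\bar J_m\}\le C_{m+1}+\max\{\zeta_m,\omega_m\},$$

$$D_{m+1}\ge\min\{D_m-d_m^*,\ D_m\}\ge-\max\{\zeta_m,\omega_m\}.$$

Thus $\omega_{m+1}\le\max\{\zeta_m,\omega_m\}$, and $|D_{M+1}|=\omega_{M+1}\le\sum_{m<M}\zeta_m$.

Finally, $Y=D_{M+1}+\theta-\theta_M$, where

$$\theta-\theta_M=\frac1n\sum_r\big(J(\boldsymbol y^{u_r}(t))-J(\boldsymbol y^b(t))\big)_+.$$

By Lemma 4 with $m=M$, this has expectation at most $\rho b$. □

Audit mode removes the remaining error. In that mode, the mechanism has observed $c_j(s)$ whenever $s<t$ and $\chi_j(s)=1$. These are the only clicks on which the conditional distribution of $Y$ depends. So audit mode knows the number $EY$.

As a function of the bid $u$ of advertiser $i$, the marginal $f_i$ has the form $f(u)=f(0)+\sigma u$. Here $f(0)\ge0$ and $\sigma=(K-1)/K^2\ge1/(2K)$. **In audit mode**, the price is zero if $\varepsilon(t)=1$. If $\varepsilon(t)=0$, it is

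$$\pi_i(t)=\frac{\sigma b^2}{2f(b)}\,(1-\beta\,EY),\qquad\text{where }\ \beta=\frac{4(1-\mu)}{\mu\sigma b}. \tag{14}$$

**Theorem 2.** *Mechanism **PPC.M** is rebate-free and stepwise truthful.*

*Proof.* At an unbalanced step, the selection does not depend on the bids and the prices are zero. The variables on which we have conditioned do not depend on the bids either. It therefore suffices to prove both claims under our conditioning.

Since $2M+1\le3T$ and $e^q=(KT)^8\ge144KT^3$, we have

$$(2M+1)\rho\le\frac{\mu\sigma}8. \tag{15}$$

By Lemma 5, $\beta E|Y|\le1/2$. Together with $\sigma b\le f(b)$, this shows that (14) lies in $[0,b]$. So the mechanism is rebate-free.

Let $P(u)=EJ(\boldsymbol y^u(t))$. With bid $u$, advertiser $i$ is selected with probability

$$F(u)=(1-\mu)P(u)+\frac\mu2\left(\frac kK+f(u)\right).$$

For $u<u'$, Lemma 4 with $m=M$ gives $P(u')-P(u)\ge-\rho(u'-u)$. By (15), $\rho\le\mu\sigma/2$. Hence $F$ is nondecreasing.

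We now compute the expected discount. At level $m$, given all draws except $\varepsilon(t)$, it equals $bd_m/\alpha_m$. The level is independent of the other draws, and $bE\theta=\int_0^bP(u)\,du$. So the levels together contribute

$$(1-\mu)\,b\,E\sum_md_m=(1-\mu)\int_0^bP(u)\,du-(1-\mu)\,b\,EY.$$

Audit mode contributes

$$\frac\mu2\left(\frac{kb}K+bf(b)-\frac{\sigma b^2}2(1-\beta EY)\right)=\frac\mu2\int_0^b\left(\frac kK+f(u)\right)du+(1-\mu)\,b\,EY.$$

The error terms cancel, and we obtain

$$E\big[\mathbf 1[i\in S(t)](b-\pi_i(t))\big]=\int_0^bF(u)\,du.$$

This also holds for $b=0$. Since $F$ is nondecreasing,

$$E\big[\mathbf 1[i\in S(t)](v_i-\pi_i(t))\big]=(v_i-b)F(b)+\int_0^bF(u)\,du\le\int_0^{v_i}F(u)\,du,$$

with equality at $b=v_i$. □

Theorems 1 and 2, together with the trivial case $\gamma>1$, give our main result.

**Corollary 1.** *For all $1\le k<K$ and every known horizon $T\ge2$, there is a rebate-free, stepwise truthful mechanism whose expected regret is $O(\sqrt{kKT}\log^{5/2}(KT))$ for all bids in $[0,1]$ and every click table fixed in advance.*

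## 7 Efficient Computation of the Prices

We count operations on real numbers, including exact draws of uniform and exponential variables. The only quantity above that is not given by a finite formula is $EY$. An approximation to it would destroy exact truthfulness, so we use a Bernoulli factory instead.

Huber [13] proved the following. Suppose that a coin has unknown bias $x$, that $\beta>1$ is known, and that $\beta x\le1/2$. Then a bit with mean exactly $\beta x$ can be generated from an expected $O(\beta)$ tosses.

**Proposition 1.** *The selection in **PPC.M** takes $O(K+k\log k)$ time per step and $O(K)$ space. Prices satisfying Theorem 2 can be generated in expected time polynomial in $K$ and $T$.*

*Proof.* Finding $\mathrm{Top}$ and sorting the $k$ largest coordinates take $O(K+k\log k)$ time. In the definition of $a_j^\lambda$, one argument of the maximum decreases in $r$ and the other is nondecreasing. So binary search finds $a_j^\lambda$ in $O(\log k)$ time, and it is needed only for $j\in R$.

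For each advertiser, (13) requires at most $n(M+1)=O(T\log T)$ shadow runs. In audit mode, the same computation with fresh values of $V$ and of the unconditioned draws gives an independent sample of $Y$. This provides coins with biases $EY_+$ and $E(-Y)_+$. Since $\beta E|Y|\le1/2$, the factory produces bits $I_+$ and $I_-$ with $\beta$ times these means.

We replace (14) by the following rule. With probability $\sigma b/f(b)$, generate the two bits and set the price to $b(1-I_++I_-)/2$. Otherwise set it to zero. This price lies in $[0,b]$ and has mean (14), so Theorem 2 is unaffected.

For a given advertiser and step, the factory is invoked with probability at most $\mu\sigma b/2$. The expected number of samples of $Y$ is therefore $O(\mu\sigma b\beta)=O(1)$. □

## 8 Arbitrary Families of Action Sets

Some ads may not be allowed to appear together. Suppose that $S(t)$ must belong to a given nonempty family $\mathcal S\subseteq\mathbf C([K],k)$, and that regret is measured against the best member of $\mathcal S$. The feedback is unchanged.

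**Theorem 3.** *For every such family, there is a rebate-free, stepwise truthful mechanism whose expected regret is $O(k^2\sqrt{KT}\log^{5/2}(KT))$ for all bids in $[0,1]$ and every click table fixed in advance.*

*Proof.* The case $|\mathcal S|=1$ is trivial. An action that belongs to all members of $\mathcal S$, or to none, is charged nothing and removed from the problem. For each remaining $j$, fix sets $S_j^+,S_j^-\in\mathcal S$ with $j\in S_j^+\setminus S_j^-$. We make four changes.

1. Let $Q=R$ consist of one uniformly random action, and let $U$ be uniform on $(0,1]$. Put $H=1$ and $p=1/(2K)$. In (1), divide $\eta$ by $k$ and multiply $\gamma$ by $k$. If now $\gamma>1$, then $kT\le k^2\sqrt{2qKT}$ and a fixed set suffices.
2. Maximize (3) over $\mathcal S$. Put $a_j^\lambda(\boldsymbol w)=\min\{1/\gamma,\max\{1,\Delta_j(\boldsymbol w)/\lambda\}\}$, where
$$\Delta_j(\boldsymbol w)=\max_{S\in\mathcal S}\sum_{l\in S}w_l-\max_{S\in\mathcal S,\,j\in S}\sum_{l\in S}w_l .$$
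3. Let $\|\boldsymbol w\|$ be the sum of the $k$ largest values of $|w_j|$. We still have $\|\boldsymbol e_i\|=1$.
4. In audit mode with $Q=\{j\}$, display $S_j^+$ if $\varepsilon=1$. If $\varepsilon=0$, display $S_j^+$ with probability $b_j$ and $S_j^-$ otherwise.

*Lemmas 1 and 2.* Lemma 1 is unchanged. Each maximum in $\Delta_j$ is 1-Lipschitz in the new norm, which gives Lemma 2(a). Part (b) holds because a bonus larger than $\Delta_j$ forces $j$ into the selected set. The total score of the selected set is within $B$ of the maximum, so each of its members has $\Delta_j\le B$. Thus (c) holds with $|R|$ replaced by $k$.

For (d), the selected set changes at most once as $B$ grows. The threshold $\tau$ is the maximum of (3) over sets without $j$ minus its maximum over sets with $j$, both taken with $z_j=0$. This gives the stated inequality.

*Theorem 1.* In (2), the first two quantities become $\kappa^2/k^2$ and $\kappa/k^2$, and the two inequalities remain true. Inequalities (5) and (9) hold with $|R|$ replaced by $k$. For (9), use any feasible set containing $R$. The vector $\boldsymbol\delta$ now has at most one nonzero coordinate. Inequality (6) is needed only for that coordinate, where its first step is an equality.

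Since $E\|\boldsymbol z\|\le kH_K$, the bound in (8) becomes $k\Psi_m$. The extra factor is absorbed by $\eta^2T/p\le1/k^2$. So the explicit bound of Theorem 1 remains valid, now with $k/\eta=\kappa^{-1}k^2\sqrt{2qKT}$.

*Lemma 3.* Both bounds obtained from (11) are divided by $k$. Passing from the largest coordinate to the new norm costs at most a factor $k$. So (12) and the rest of the proof are unchanged.

*Prices.* Lemmas 4 and 5 follow as before. In audit mode with $\varepsilon=0$, the selection probability is $f(u)=f(0)+u/K$ with $f(0)\ge0$, so we take $\sigma=1/K$. With $\varepsilon=1$, it is a constant independent of the bids, which replaces $k/K$. The proof of Theorem 2 then applies. □

## 9 Concluding Remarks

For $k\le K/2$ and clicks fixed in advance, exact truthfulness in expectation and prices between zero and the bid cost at most a polylogarithmic factor in the optimal expected regret. Table 1 compares **PPC.M** with earlier methods.

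**Table 1.** Comparison of methods. The notation $\tilde O$ hides logarithmic factors.

| Method | Clicks in the regret bound | Plays | Regret | Truthful | Rebate-free |
|---|---|---|---|---|---|
| **Exp3.M** [22] | adversarial | $k$ | $\tilde O(\sqrt{kKT})$ | no prices | no prices |
| Explore, then exploit [8] | i.i.d. | 1 | $\tilde O(K^{1/3}T^{2/3})$ | deterministically | yes |
| Bid resampling [7] | i.i.d. | 1 | $\tilde O(\sqrt{KT})$ | in expectation | no |
| **PPC.M** | adversarial | $k$ | $\tilde O(\sqrt{kKT})$ | in expectation | yes |
| Theorem 3 | adversarial | any family of $k$-sets | $\tilde O(k^2\sqrt{KT})$ | in expectation | yes |

Our constants are large, the rare high levels can have large regret, and computing the prices is much slower than selecting the ads. We have not determined whether any logarithmic factor is necessary, whether the dependence on $k$ in Theorem 3 can be improved, or what the optimal rate is when $k$ is close to $K$.
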